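# On recovering the tree from a stick-breaking prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weights of a Bayesian mixture can be generated by breaking a unit stick along any binary tree, and the choice of tree is known to affect inference. The mixing measure, however, keeps no record of which weight came from which leaf. We ask whether two different trees can give the same prior. For finite trees with i.i.d. symmetric splits of full support they cannot: the prior determines both the tree and the splitting law. The tree is also determined for node-specific splits under a tail condition whose constant is sharp for beta laws. For infinite trees the answer changes. We construct two non-isomorphic trees on which i.i.d. uniform splits give exactly the same prior. In contrast, under centered logit-normal splits, or Beta$(a,a)$ splits with non-integer $a$, the prior determines every tree, and even the distribution of a random tree.

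*Keywords:* Bayesian nonparametrics, exchangeable partition, identifiability, Poisson–Dirichlet distribution, tree reconstruction.

## 1 Introduction

Stick-breaking is a standard way to specify the weights of a mixture model (Sethuraman, 1994). Each break is a binary decision, so covariates can enter through probit or logistic regression (Rodríguez and Dunson, 2011; Rigon and Durante, 2021). Horiguchi, Chan and Ma (2025) observed that the classical construction follows a lopsided binary tree and that any other binary tree can replace it. They showed that a balanced tree leads to different prior correlations and different posterior uncertainty. They also raised the possibility of using infinite trees, or of placing a prior on the topology.

These proposals treat the tree as a parameter of the prior. Is it an identifiable one? Because the atoms are i.i.d., the mixing measure retains only the unordered collection of weights. Second moments cannot settle the matter, since under i.i.d. symmetric splits they depend on the tree only through the number of leaves at each depth. In fact no fixed order of moments suffices (Proposition 1).

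The answer depends on whether the tree is finite. Section 3 shows that finite trees are determined under mild conditions, with no density assumed. Section 4 shows that an infinite tree can be lost under uniform splits, which are the splits of standard probit stick-breaking. It also shows how delicate this failure is. Among the Beta$(a,a)$ laws with $0<a<2$, it occurs only at $a=1$. It never occurs under the centered logit-normal specification of Horiguchi et al.

We end this introduction with the closest earlier work. It is classical that a Dirichlet vector has independent beta splits along every tree (Connor and Mosimann, 1969; Dennis, 1991), so node-specific splitting laws must be restricted somehow. Pitman (1996) and Gil-Leyva et al. (2026) characterize splitting laws through invariance under size-biased permutation, with the lopsided tree held fixed. Nguyen and Gupta (2026) study identifiability of Dirichlet mixtures with labeled coordinates. The nearest results in spirit are those of Evans and Lanoue (2018), continued by Lin (2026), who recover finite trees from the lengths of subtrees spanned by random leaves. Such lengths are not available from the weights. We know of no earlier result that recovers the tree from a stick-breaking prior, or that exhibits two trees giving the same prior under a common continuous splitting law.

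## 2 Tree stick-breaking with unlabeled weights

A *tree* is rooted, may be infinite, and has zero or two children at each node. Its *shape* is its isomorphism class when left and right are ignored. We write $B(\tau)$ for the leaves of $\tau$ and $|v|$ for the depth of a node $v$.

Each internal node carries a splitting variable $V\in(0,1)$, and these variables are independent. The node passes the fractions $V$ and $1-V$ of its mass to its two children. Let $R_v$ be the fraction received by a non-root node $v$. The mass $W_v$ is the product of the fractions along the path from the root to $v$.

**Definition 1.** A *model* is a tree $\tau$ together with laws for its splitting variables, such that $\sum_{v\in B(\tau)}W_v=1$ almost surely. Its *prior* is the law of
$$G=\sum_{v\in B(\tau)}W_v\,\delta_{\theta_v},$$
where the atoms $\theta_v$ are i.i.d. from a fixed nonatomic law $G_0$, independently of the splits.

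Two models have the same prior exactly when their weights, ranked in decreasing order, have the same law. For covariate-dependent models, our positive results apply as soon as the laws of $G_{\mathbf x}$ agree at a single covariate value $\mathbf x$.

A splitting law $F$ is *symmetric* if $V$ and $1-V$ have the same distribution. For such a law put
$$\varphi(s)=E(V^s),\qquad \varphi(s,t)=E\{V^s(1-V)^t\}.$$
If the splits are i.i.d. from $F$, then
$$E\sum_{v\in B(\tau)}W_v^s=\sum_{v\in B(\tau)}\varphi(s)^{|v|}.\tag{1}$$
Taking $s=1$ shows that the weights sum to one exactly when $\sum_{v\in B(\tau)}2^{-|v|}=1$. We call such a tree *proper*. Every internal node of a proper tree has a leaf below it.

## 3 Recovery of finite trees

For a finite model define
$$H(\delta)=\max_vP(R_v\le\delta),\qquad h(\delta)=\min_vP(R_v\le\delta),$$
where $v$ ranges over the non-root nodes. We ask that two extreme breaks be less likely than any single one:
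$$h(\delta)>0\ \text{ for all }\delta>0,\qquad H(\delta)H(C\delta)=o\{h(\delta)\}\ \text{ as }\delta\downarrow0,\text{ for every }C\ge1.\tag{2}$$
The condition is vacuous for a one-leaf tree.

**Theorem 1.** *If two finite models each satisfy (2) and have the same prior, then their trees have the same shape.*

The two models need not use the same splitting laws.

**Corollary 1.1.** *Condition (2) holds in each of the following cases.*

*(a) The splits are i.i.d. from a symmetric law whose support contains $0$.*

*(b) The logits of the splits are normal, with arbitrary means and with the largest variance less than twice the smallest. The same holds for probits.*

*(c) The splits have beta laws, and the largest of all their parameters is less than twice the smallest.*

*Among models of type (a) with at least two leaves, the prior also determines the splitting law.*

Part (b) covers the logit-normal model of Horiguchi et al. with any prior mean. Part (a) covers their centered mixed-effects model. The factor two in part (c) cannot be improved.

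**Example 1.** Let $(D_1,D_2,D_3)\sim\text{Dirichlet}(a,a,a)$ and $U\sim\text{Beta}(a,a)$ be independent. The weights $UD_1,(1-U)D_1,D_2,D_3$ arise on the lopsided four-leaf tree by breaking off $D_3$ and then $D_2$. They arise on the balanced tree by first separating $D_1$ from $D_2+D_3$. In both cases the splits are independent, with one Beta$(a,2a)$ and two Beta$(a,a)$ variables.

The proof of Theorem 1 studies the rare event that at least half of the weights are tiny. Its most likely cause is one extreme break at the root, which exposes the two subtrees separately. Low-order moments could not do this job.

**Proposition 1.** *For every $n$ there are two finite trees of different shapes such that, for i.i.d. splits from any symmetric law, $n$ draws from $G$ have the same marginal joint distribution under both trees.*

## 4 Recovery of infinite trees

### 4.1 Two trees with the same prior

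Write $\bullet$ for the one-leaf tree and $(S,T)$ for the tree whose root has subtrees $S$ and $T$. Let $L(S)=(S,(S,(S,\dots)))$ be the infinite lopsided tree with a copy of $S$ grafted onto each leaf. With $Q=(\bullet,\bullet)$, define four trees by
$$C_1=(\bullet,C_2),\qquad C_2=(\bullet,C_3),\qquad C_3=(Q,C_4),\qquad C_4=(Q,C_1).$$
These are lopsided trees carrying the periodic sequence $\bullet,\bullet,Q,Q$ in its four phases. Finally put
$$X=(C_2,C_2),\qquad Y=(C_4,C_4),\qquad Z=(C_1,C_3).$$

**Theorem 2.** *The proper trees*
$$\tau=\big(L(X),L(Y)\big)\qquad\text{and}\qquad\tau'=\big(L(Z),L(Z)\big)$$
*have different shapes, but i.i.d. uniform splits give the same prior on both. Moreover, there is a continuum of proper shapes that all give one prior under uniform splits.*

The trees $X$, $Y$ and $Z$ are three rootings of one periodic unrooted tree. Moving the root shows that breaking a stick along $Z$ is equivalent to tossing a fair coin and breaking it along $X$ or $Y$. The two branches of $\tau$ supply infinitely many such coins, because their pieces superpose as Poisson processes. The two priors therefore agree on every clustering probability at every sample size.

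### 4.2 Splitting laws that determine every tree

We now allow the tree to be random, independently of the splits and atoms.

**Theorem 3.** *Let the splits be i.i.d. from a fixed law of one of the following types.*

*(a) The logit of $V$ has an even, positive, continuously differentiable density $g$ with $-g'(u)/g(u)\sim\beta u^\gamma$ as $u\to\infty$, for some $\beta,\gamma>0$.*

*(b) $V\sim\text{Beta}(a,a)$, where $a>0$ is not an integer.*

*If two random proper trees, finite or infinite, give the same law for $G$, then their shapes have the same distribution. In particular, two fixed proper trees with the same prior have the same shape.*

The centered logit-normal law is the case $\gamma=1$. The uniform law has a logistic logit, for which $-g'/g\to1$. By Theorem 2, part (a) therefore fails at $\gamma=0$, and part (b) fails at $a=1$.

## 5 Discussion

The centered logit-normal model has an advantage beyond its computational convenience: distinct hyperpriors on the shape always define distinct priors on $G$. Under uniform splits even two point masses can define the same prior. These statements compare priors, and do not assert that a tree can be estimated consistently from one data set. Also, Theorem 2 concerns the prior at one covariate value, and joint laws across covariate values may still separate its two trees.

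Some cases remain open. For finite trees, condition (2) excludes strongly asymmetric laws such as Beta$(1,\theta)$ with $\theta\ge2$. For infinite trees we have not treated asymmetric splits, Beta$(a,a)$ splits with $a=2,3,\dots$, or probit splits with variance other than one. We do not know whether the uniform law is the only symmetric law of full support under which two proper shapes can share a prior.

## References

Connor, R. J. and J. E. Mosimann (1969). Concepts of independence for proportions with a generalization of the Dirichlet distribution. *J. Amer. Statist. Assoc.* 64.

Dennis, S. Y. (1991). On the hyper-Dirichlet type 1 and hyper-Liouville distributions. *Comm. Statist. Theory Methods* 20.

Evans, S. N. and D. Lanoue (2018). Recovering a tree from the lengths of subtrees spanned by a randomly chosen sequence of leaves. *Adv. Appl. Math.* 96. arXiv:1506.01091.

Gil-Leyva, M. F., A. Lijoi, R. H. Mena and I. Prünster (2026). Markov stick-breaking processes. arXiv:2601.16561.

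Gordon, G. and E. McMahon (1989). A greedoid polynomial which distinguishes rooted arborescences. *Proc. Amer. Math. Soc.* 107.

Horiguchi, A., C. Chan and L. Ma (2025). A tree perspective on stick-breaking models in covariate-dependent mixtures. *Bayesian Anal.* arXiv:2208.02806.

Lin, F. (2026). Reconstructing trees from three-dimensional marginals of random subtree lengths. arXiv:2612.02091.

Nguyen, H. D. and M. Gupta (2026). On the identifiability of Dirichlet mixture models. arXiv:2603.21914.

Perman, M., J. Pitman and M. Yor (1992). Size-biased sampling of Poisson point processes and excursions. *Probab. Theory Related Fields* 92.

Pitman, J. (1996). Random discrete distributions invariant under size-biased permutation. *Adv. Appl. Probab.* 28.

Rigon, T. and D. Durante (2021). Tractable Bayesian density regression via logit stick-breaking priors. *J. Statist. Plann. Inference* 211.

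Rodríguez, A. and D. B. Dunson (2011). Nonparametric Bayesian models through probit stick-breaking processes. *Bayesian Anal.* 6.

Sanz-Serna, J. M. and L. Abia (1991). Order conditions for canonical Runge–Kutta schemes. *SIAM J. Numer. Anal.* 28.

Sethuraman, J. (1994). A constructive definition of Dirichlet priors. *Statist. Sinica* 4.

Teicher, H. (1963). Identifiability of finite mixtures. *Ann. Math. Statist.* 34.

---

# SUPPLEMENTARY MATERIAL

## 6 Proofs

### 6.1 Proof of Theorem 1

Let $\nabla_K$ be the set of vectors $w_1\ge\dots\ge w_K>0$ with sum one, and let $U_\eta=\{w:w_1>1-\eta\}$. Identify two finite signed measures on $\nabla_K$ if their restrictions to some $U_\eta$ agree. Call the class $[\mu]$ the *germ* of $\mu$. Germs form a vector space. The law $\mu$ of the ranked weights of a model satisfying (2) has a nonzero germ, because with positive probability all fractions on the path to a given leaf are near one.

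We prove the following stronger claim by induction on $K$: *if two $K$-leaf models satisfy (2) and $[\mu]=c[\mu']$ for some $c>0$, then their trees have the same shape.*

The case $K=1$ is trivial, so let $K\ge2$. Let the root subtrees $\tau_1,\tau_2$ of the first model have $j\le k$ leaves and receive fractions $R_1,R_2$. Let $\mu_1,\mu_2$ be the laws of their own normalized ranked weights. These submodels inherit (2). Primes refer to the second model, and we may assume $k\ge k'$. Fix $\eta_0\in(0,1/2)$ such that $\mu=c\mu'$ on $U_{2\eta_0}$.

**Step 1: comparison of tails.** We show that for some $C_0\ge1$ and all small $\delta$,
$$H'(\delta)\le C_0H(C_0\delta).\tag{3}$$

Take a non-root node $v$ of $\tau'$ and a leaf $\ell$ in the subtree of its sibling. Consider the splits at nodes other than the parent of $v$. Let $D$ be the event that all their fractions are at least $b$, and that those on the path to $\ell$ exceed $1-\eta_0/K$. For small enough $b\in(0,1/2]$ we have $P(D)>0$.

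Suppose $\delta<\min(\eta_0,b^K)$. On $D\cap\{R'_v\le\delta\}$ we have $W_\ell>1-2\eta_0$. The leaves in the subtree of $v$ have weight at most $\delta$, and the others have weight at least $b^K$. The ranked weights thus lie in
$$J=\{w\in U_{2\eta_0}:w_{i+1}\le\delta b^{-K}w_i\text{ for some }i\}.$$

Now suppose the ranked weights of the first model lie in $J$. A maximal subtree whose leaf weights are all at most $w_{i+1}$ has mass at most $Kw_{i+1}$, and its parent has mass at least $w_i$. Hence some fraction is at most $K\delta b^{-K}$. It follows that
$$cP(D)P(R'_v\le\delta)\le c\mu'(J)=\mu(J)\le2K\,H(K\delta b^{-K}),$$
which proves (3).

**Step 2: a rare event.** For $w\in\nabla_K$ put
$$r=w_{j+1}+\dots+w_K,\qquad x=\frac{(w_1,\dots,w_j)}{1-r},\qquad y=\frac{(w_{j+1},\dots,w_K)}{r}.$$
Take $0<\eta<1$, $0<\xi\le\eta/2$, and Borel sets
$$A\subset U_{\eta_0}\cap\{x_j\ge\eta\}\subset\nabla_j,\qquad B\subset U_\xi\subset\nabla_k.$$
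For $\delta<\min(\eta_0,\eta/2)$ define $E_\delta=\{r\le\delta,\ x\in A,\ y\in B\}$. Then $E_\delta\subset U_{2\eta_0}$. On this event $j$ leaves have weight above $\eta/2$. The other $k$ leaves, which we call small, have total weight at most $\delta$.

Partition the small leaves into maximal subtrees containing only small leaves. The parent of each such subtree has mass at least $\eta/2$. By maximality, these parents are distinct.

If there are at least two such subtrees, one has mass at most $\delta$. Another omits the largest small leaf and so has mass at most $\xi\delta$. By independence and a union bound, this case has probability at most
$$4K^2H(2\delta/\eta)\,H(2\xi\delta/\eta)=o\{h(\delta)\}.\tag{4}$$
The same bound holds with primes in the second model.

If there is only one such subtree, it has exactly $k$ leaves. In the first model it must be $\tau_2$, or possibly $\tau_1$ when $j=k$. Conversely, $E_\delta$ holds whenever $R_2\le\delta$ and the normalized weights of $\tau_1,\tau_2$ lie in $A,B$ respectively. When $j=k$ the same is true with the subtrees exchanged, and the two events are disjoint. Therefore
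$$\mu(E_\delta)=p_1(\delta)\,\mu_1(A)\mu_2(B)+p_2(\delta)\,\mu_2(A)\mu_1(B)+o\{h(\delta)\}.\tag{5}$$
Here $p_1(\delta)=P(R_2\le\delta)$. If $j=k$ then $p_2(\delta)=P(R_1\le\delta)$. Otherwise $p_2=0$ and its term is omitted.

**Step 3: $k=k'$.** Suppose $k>k'$. No subtree of $\tau'$ has exactly $k$ leaves, so the primed version of (4) bounds all of $\mu'(E_\delta)$. Choose $\eta$ and $A$ with $\mu_1(A)>0$, and take $\xi=\eta/(2C_0)$ and $B=U_\xi$. By (3),
$$\mu'(E_\delta)\le4K^2C_0^2\,H(2C_0\delta/\eta)H(\delta)=o\{h(\delta)\}.$$
This contradicts (5), since $p_1\ge h$ and $\mu_2(B)>0$.

**Step 4: separating the subtrees.** Now (5) holds for both models. Divide the identity $\mu(E_\delta)=c\mu'(E_\delta)$ by $p_1+p_2+cp_1'+cp_2'$. Both error terms then tend to zero. Pass to a sequence $\delta\to0$, independent of $A$ and $B$, along which the four coefficients converge. We obtain nonnegative numbers $\alpha_1,\alpha_2,\alpha_1',\alpha_2'$ with sum one. Since $B\subset U_{\eta/2}$ is arbitrary,
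$$\alpha_1\mu_1(A)[\mu_2]+\alpha_2\mu_2(A)[\mu_1]=\alpha_1'\mu_1'(A)[\mu_2']+\alpha_2'\mu_2'(A)[\mu_1'].$$

This identity lies in a finite-dimensional space. Letting $\eta\downarrow0$ extends it to all Borel $A\subset U_{\eta_0}$. Taking coordinates in a basis of that space gives relations between measures on $U_{\eta_0}$, and hence between their germs. Thus
$$\alpha_1[\mu_1]\otimes[\mu_2]+\alpha_2[\mu_2]\otimes[\mu_1]=\alpha_1'[\mu_1']\otimes[\mu_2']+\alpha_2'[\mu_2']\otimes[\mu_1'].$$

Pass to the symmetric algebra of the span of the four germs, using a direct sum if $j\ne k$. This is a polynomial ring in which the germs are nonzero linear forms, and
$$(\alpha_1+\alpha_2)\,[\mu_1][\mu_2]=(\alpha_1'+\alpha_2')\,[\mu_1'][\mu_2'].$$
The two scalars sum to one, so neither can vanish. We finish by unique factorization, a familiar device for tree polynomials (Gordon and McMahon, 1989). After a possible exchange of subtrees, $[\mu_i]$ is a multiple of $[\mu_i']$ for $i=1,2$. The multiples are positive because the measures are. By induction, $\tau_i$ and $\tau_i'$ have the same shape. ∎

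### 6.2 Proof of Corollary 1.1

In case (a), $h=H>0$ and $H(C\delta)\to0$.

In the other cases, for every fixed $C$,
$$-\log P(R_v\le C\delta)\sim\lambda_v\,\omega(\delta).$$
For logits, $\lambda_v$ is the inverse variance and $\omega(\delta)=(\log\delta)^2/2$. For probits, $\lambda_v$ is the inverse variance and $\omega(\delta)=-\log\delta$. For beta laws, $\lambda_v$ is the first parameter of the law of $R_v$ and $\omega(\delta)=-\log\delta$. In each case (2) follows from $\max\lambda_v<2\min\lambda_v$.

For the last assertion, Theorem 1 fixes the shape. The right side of (1) is then a known, strictly increasing function of $\varphi(s)$. The prior thus determines all moments of $V$. ∎

### 6.3 Proof of Theorem 2

Grafting proper trees onto the leaves of a proper tree preserves properness, so all the trees in Section 4.1 are proper. The shallowest leaves of $X,Y,Z$ have depths $2,3,2$. Hence the two root subtrees of $\tau$ have different shapes, while those of $\tau'$ are equal. So $\tau$ and $\tau'$ have different shapes.

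Let $\mu_S$ be the law of the ranked weights of $S$ under uniform splits. Let $\nu(S_1,S_2,S_3)$ be the corresponding law when the stick is first cut into Dirichlet$(1,1,1)$ pieces, which are then broken independently along $S_1,S_2,S_3$. This law is symmetric in its three arguments.

The uniform law is the equal mixture of Beta$(2,1)$ and Beta$(1,2)$, which is the simplest case of the shift identity in Nguyen and Gupta (2026). A Beta$(2,1)$ break followed by a uniform break of the left piece gives Dirichlet$(1,1,1)$ pieces. The same holds for Beta$(1,2)$ and the right piece. Thus for $S=(S_1,S_2)$ and $T=(T_1,T_2)$,
$$\mu_{(S,T)}=\tfrac12\nu(S_1,S_2,T)+\tfrac12\nu(S,T_1,T_2).$$
(Similar root-moving relations appear in Sanz-Serna and Abia, 1991.) Applying this to $X$, $Y$ and $Z$ gives
$$\mu_X=\nu(\bullet,C_3,C_2),\qquad\mu_Y=\nu(Q,C_1,C_4),\qquad\mu_Z=\tfrac12\nu(\bullet,C_2,C_3)+\tfrac12\nu(C_1,Q,C_4).$$
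By the symmetry of $\nu$,
$$\mu_X+\mu_Y=2\mu_Z.\tag{6}$$

We next use a classical fact (see Perman et al., 1992). The points of a Poisson process on $(0,\infty)$ with intensity $t^{-1}e^{-t}dt$ have a standard exponential sum, which is independent of the normalized points. In size-biased order, the normalized points are distributed as lopsided-tree weights with i.i.d. uniform splits.

Take two independent copies of this process, with sums $\Gamma_1$ and $\Gamma_2$. The ratio $\Gamma_1/(\Gamma_1+\Gamma_2)$ is uniform and independent of both normalized processes. Mark the points of the first process independently with law $\mu_S$, and those of the second with law $\mu_T$. Replace each point $t$ having mark $(w_i)$ by the pieces $(tw_i)$, and divide all pieces by their total. The result is distributed as the unordered weights of $(L(S),L(T))$.

These weights are a function of the union of the two marked processes. That union is Poisson with intensity
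$$t^{-1}e^{-t}dt\otimes(\mu_S+\mu_T).$$
Hence $\mu_{(L(S),L(T))}$ depends only on $\mu_S+\mu_T$, and (6) gives $\mu_\tau=\mu_{\tau'}$.

Finally, all trees $(T_1,(T_2,(T_3,\dots)))$ with $T_i\in\{\tau,\tau'\}$ have the same prior. At each node of the spine, the grafted subtree has its shallowest leaf at depth $4$, and the remaining subtree has its shallowest leaf at depth $5$. An isomorphism must therefore preserve the spine. Different sequences $(T_i)$ thus give different shapes. ∎

### 6.4 Proof of Theorem 3

#### Reduction to pattern counts

Write $[k]=\{1,\dots,k\}$ and $s_A=\sum_{i\in A}s_i$. Given distinct leaves $\ell_1,\dots,\ell_k$, let $A(v)$ be the set of $i$ such that $\ell_i$ lies in the subtree of $v$. The nonempty sets $A(v)$ form a *hierarchy* $\mathcal S$, obtained by repeatedly dividing $[k]$ in two until only singletons remain. We write $B|C$ for its $k-1$ unordered divisions.

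For nonempty $A\subset[k]$, let $n_A$ count the internal nodes $v$ with $A(v)=A$ that pass all of $A$ to one child. Put $|n|=\sum_An_A$. The *pattern* $\pi=(\mathcal S,n)$ is equivalent to the isomorphism class of the leaf-labeled subtree formed by the paths from the root to the $\ell_i$.

Let $N_\tau(\pi)$ count the tuples with pattern $\pi$. Such a tuple is specified by $k-1+|n|$ choices between left and right, so $N_\tau(\pi)\le2^{k-1+|n|}$. For $s_i\ge1$, independence and symmetry of the splits give
$$E\sum_{\ell_1,\dots,\ell_k\text{ distinct}}\ \prod_iW_{\ell_i}^{s_i}=\sum_\pi E\{N_\tau(\pi)\}\prod_{B|C}\varphi(s_B,s_C)\prod_A\varphi(s_A)^{n_A}.\tag{7}$$
The left side is at most one and is determined by the law of $G$. So if $\tau$ and $\tau'$ give the same law, the differences $c(\pi)=EN_\tau(\pi)-EN_{\tau'}(\pi)$ satisfy, for each $k$,
$$\sum_\pi c(\pi)\prod_{B|C}\varphi(s_B,s_C)\prod_A\varphi(s_A)^{n_A}=0,\qquad|c(\pi)|\le2^{k+|n|}.\tag{8}$$

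It suffices to deduce that $c=0$. To see this, note that $N_\tau(\pi)N_\tau(\pi')$ counts pairs of tuples. Classify the pairs by which leaves coincide and by the pattern of the merged tuple. This writes the product as a finite linear combination of pattern counts, with coefficients not depending on $\tau$. The expected counts therefore determine all mixed moments of the bounded variables $N_\tau(\pi)$, and hence their joint law.

Every internal node has a leaf below it. So the first $m$ levels of $\tau$ form the largest tree obtained by cutting an occurring pattern at depth $m$. The counts thus determine the shape of every truncation, and by König's lemma the shape of $\tau$.

#### Case (a)

We isolate one dominant term of (8), in the manner of Teicher (1963).

**Lemma 1.** *For every real $t$, as $u\to\infty$,*
$$\log\varphi(e^{u+t})-\log\varphi(e^u)=-\{t+o(1)\}\beta u^\gamma.$$
*Moreover $u^{-\gamma}\log\varphi(e^u)\to-\infty$.*

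*Proof.* We have
$$\varphi(e^{u+t})=\int\exp\{-e^{u+t}\log(1+e^{-u-t-x})\}\,g(u+t+x)\,dx.$$
The exponent is $-e^{-x}+o(1)$ uniformly on $|x|\le\sqrt u$. That range therefore contributes $\{1+o(1)\}J_t$, where
$$J_t=\int_{-\sqrt u}^{\sqrt u}\exp(-e^{-x})\,g(u+t+x)\,dx\ \ge\ e^{-1}g(u+t+1)=\exp\{-O(u^{\gamma+1})\}.$$
The range $x<-\sqrt u$ contributes at most $\exp\{-e^{\sqrt u}+o(1)\}$. Since eventually $-g'/g\ge1$, the range $x>\sqrt u$ contributes at most $e^{1-\sqrt u}g(u+t+1)$. Hence $\varphi(e^{u+t})\sim J_t$.

Uniformly on $|x|\le\sqrt u$,
$$\log g(u+t+x)-\log g(u+x)=-\{t+o(1)\}\beta u^\gamma,$$
which proves the first claim. Applying it with $-t$ and using $\varphi\le1$ gives $\limsup u^{-\gamma}\log\varphi(e^u)\le-\beta t$ for every $t$. ∎

Say that a statement about $w\in(0,\infty)^k$ holds *eventually* if it holds whenever $w_1$ is small enough, $w_2$ is small enough given $w_1$, and so on. Any finite number of such statements hold together at some $w$. A nonzero polynomial is eventually nonzero, by induction on $k$. Also, eventually $w_i>w_{i+1}+\dots+w_k$ for all $i$, so the subset sums $w_A$ are distinct and in a fixed lexicographic order. Define
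$$\rho_{\mathcal S}(w)=\prod_{B|C}g\{\log(w_B/w_C)\}.$$

**Lemma 2.** *Every nontrivial linear combination of the functions $\rho_{\mathcal S}$ is eventually nonzero.*

*Proof.* We use induction on $k$, the case $k=1$ being trivial. A hierarchy on $[k]$ corresponds to a pair $(\mathcal S^-,B)$, where $\mathcal S^-$ is the hierarchy left after deleting $k$ and $B\in\mathcal S^-$ is the sibling of $\{k\}$. As $w_k\downarrow0$,
$$\rho_{\mathcal S}(w)=g\{\log(w_B/w_k)\}\,\{\rho_{\mathcal S^-}(w_1,\dots,w_{k-1})+o(1)\}.$$
Among the sets $B$ occurring with a nonzero coefficient, take the one with eventually smallest $w_B$. Divide the combination by $g\{\log(w_B/w_k)\}$ and let $w_k\downarrow0$. Since $g(u+t)/g(u)\to0$ for $t>0$, only the terms with this $B$ survive. The limit is a nontrivial combination of the $\rho_{\mathcal S^-}$, which is eventually nonzero by induction. ∎

The density of $V$ is $g(\operatorname{logit}v)/\{v(1-v)\}$. Hence
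$$\varphi(s,t)=\frac{\Gamma(s)\Gamma(t)}{\Gamma(s+t)}\,E\,g(\operatorname{logit}U),\qquad U\sim\text{Beta}(s,t).$$
Over the divisions of any hierarchy, the gamma factors multiply to $\prod_i\Gamma(s_i)/\Gamma(s_{[k]})$. Cancel this common factor in (8) and set $s=e^uw$. We get
$$\sum_nb_n(u)\prod_A\varphi(e^uw_A)^{n_A}=0.\tag{9}$$
The function $g$ is bounded and continuous, and the beta laws concentrate as $u\to\infty$. So $b_n(u)=O(2^{|n|})$ uniformly in $u$, and
$$b_n(u)\to b_n^*(w):=\sum_{\mathcal S}c(\mathcal S,n)\rho_{\mathcal S}(w).$$

Suppose $c\ne0$ for this $k$. Let $d$ be the least $|n|$ in its support, and let $\mathcal N$ be the finite set of those $n$ in the support with $|n|=d$. The polynomials $\prod_Aw_A^{n_A}$ are distinct for distinct $n$, by unique factorization. By Lemma 2 we can therefore fix $w$ at which, for $n\in\mathcal N$, these polynomials take distinct values and every $b_n^*(w)$ is nonzero.

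Lemma 1 gives, for $n\in\mathcal N$,
$$\prod_A\varphi(e^uw_A)^{n_A}=\varphi(e^u)^d\exp\Big[-\Big\{\sum_An_A\log w_A+o(1)\Big\}\beta u^\gamma\Big].$$
Thus a single $n^*\in\mathcal N$ dominates the others. The terms of (9) with $|n|>d$ have total size
$$O\big\{\max_A\varphi(e^uw_A)^{d+1}\big\}\le\varphi(e^u)^{d+1}e^{O(u^\gamma)},$$
which is negligible by the second part of Lemma 1. Dividing (9) by the product for $n^*$ and letting $u\to\infty$ gives $b^*_{n^*}(w)=0$, a contradiction.

#### Case (b)

Here
$$\varphi(s)=\frac{\Gamma(2a)\Gamma(s+a)}{\Gamma(a)\Gamma(s+2a)},\qquad\varphi(s,t)=\varphi(s)\varphi(t)\,\frac{\Gamma(s+2a)\Gamma(t+2a)}{\Gamma(2a)\Gamma(s+t+2a)}.$$
The last gamma ratio again telescopes to a factor common to all hierarchies. After cancelling it, the term of (8) for $\pi$ is $c(\pi)\prod_A\varphi(s_A)^{m_A}$, where
$$m_A=n_A+\mathbf 1\{A\in\mathcal S,\ A\ne[k]\}.$$
The map $\pi\mapsto m$ is injective. The support of $m$ is *laminar*, meaning that any two of its sets are nested or disjoint. The following lemma therefore completes the proof.

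**Lemma 3.** *Let $c_m=O(2^{|m|})$ be complex numbers that vanish unless $m$ has laminar support. If $\sum_mc_m\prod_A\varphi(s_A)^{m_A}=0$ for all large real $s_1,\dots,s_k$, then every $c_m$ is zero.*

*Proof.* We use induction on $k$, the case $k=0$ being trivial. The reflection formula gives
$$\varphi(z)=\frac{\Gamma(2a)}{\Gamma(a)}\,\kappa(z)\,\frac{\Gamma(1-2a-z)}{\Gamma(1-a-z)},\qquad\kappa(z)=\frac{\sin\pi(z+2a)}{\sin\pi(z+a)}.\tag{10}$$
The function $\kappa$ has period one and is bounded on $\operatorname{Im}z\ge1$. Apply Stirling's formula directly when $\operatorname{Re}z\ge0$, and through (10) otherwise. For large $\Lambda$ this shows that $\varphi$ is holomorphic, with $|\varphi|\le1/4$, on the connected set
$$\Omega=\{\operatorname{Re}z>\Lambda\}\cup\{\operatorname{Im}z>\Lambda\}.$$
Take $\Lambda$ so large that the assumed identity holds for real $s_i>\Lambda$. The series converges uniformly for $s_k\in\Omega$, so the identity extends to all such $s_k$.

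Suppose $c\ne0$. Write $m=(m',j)$, where $m'$ collects the sets not containing $k$, and $j_C=m_{C\cup\{k\}}$ for $C\subset[k-1]$, including $C=\emptyset$. By laminarity, $j$ is supported on a chain of nested sets. Let $d$ be the least $|j|$ in the support of $c$.

Put $s_k=\zeta-N$, where $\operatorname{Im}\zeta>\Lambda$ and $N\to\infty$ through the integers. By (10),
$$N^a\varphi(\zeta-N+s_C)\to\frac{\Gamma(2a)}{\Gamma(a)}\,\kappa(\zeta+s_C).$$
The terms with $|j|>d$ have total size $O(N^{-a(d+1)})$. Multiplying the identity by $N^{ad}$ and taking the limit yields
$$\sum_{m'}b_{m'}(\zeta,s)\prod_{\emptyset\ne B\subset[k-1]}\varphi(s_B)^{m'_B}=0,\qquad b_{m'}(\zeta,s)=\sum_{|j|=d}c_{(m',j)}\prod_C\kappa(\zeta+s_C)^{j_C}.$$

Fix $\zeta$ and $s$. Since $b_{m'}$ has period one in each $s_i$, the function
$$r\mapsto\sum_{m'}b_{m'}(\zeta,s)\prod_B\varphi(s_B+r_B)^{m'_B}$$
vanishes at every vector $r$ of positive integers. It is bounded and holomorphic where all $\operatorname{Re}r_i>0$. A bounded holomorphic function on the right half-plane that vanishes at the positive integers is zero (Carlson's theorem). Applying this to one variable at a time shows that our function vanishes identically. The induction hypothesis now gives $b_{m'}(\zeta,s)=0$ for all $m'$, $\zeta$ and $s$.

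Put $q=e^{2\pi\mathrm i(\zeta+a)}$, $x_l=e^{2\pi\mathrm is_l}$ and $x^C=\prod_{l\in C}x_l$. Then $q$ ranges over a punctured disc, $x$ ranges over the whole torus, and
$$\kappa(\zeta+s_C)=e^{-\pi\mathrm ia}(1+y_C),\qquad y_C=(1-e^{2\pi\mathrm ia})\,\frac{qx^C}{1-qx^C}.$$
Choose $m'$ for which the polynomial
$$\Psi(y)=\sum_{|j|=d}c_{(m',j)}\prod_C(1+y_C)^{j_C},$$
in independent variables $y_C$, is nonzero. Let $\Psi_p$ be its lowest nonzero homogeneous part, of degree $p$. The coefficient of $q^p$ in the identity $b_{m'}=0$ gives
$$(1-e^{2\pi\mathrm ia})^p\,\Psi_p\big((x^C)_C\big)=0.$$
Since $a$ is not an integer, $\Psi_p((x^C)_C)$ vanishes on the torus, and so is the zero polynomial in $x$.

Every monomial of $\Psi_p$ has the form $y_{C_1}\cdots y_{C_p}$ with $C_1\supseteq\dots\supseteq C_p$. Its image $\prod_lx_l^{e_l}$ determines the chain, through $C_i=\{l:e_l\ge i\}$. Distinct monomials therefore have distinct images, and no cancellation is possible. This contradiction proves the lemma, and with it Theorem 3. ∎

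### 6.5 Proof of Proposition 1

Start from the balanced tree of depth $m$ and split any subset of its leaves once more. The number $t_m$ of resulting shapes satisfies $t_1=3$ and $t_{m+1}=t_m(t_m+1)/2$. Hence $t_m\ge2(3/2)^{2^{m-1}}$.

These trees contain only $O(m^{2n-1})$ different patterns with at most $n$ leaves, and each pattern occurs at most $2^{(m+1)n}$ times. There are thus at most $\exp\{O(m^{2n})\}$ possible lists of counts. For large $m$, two different shapes must share a list.

For these two trees, (7) agrees for all $k\le n$ and every symmetric splitting law. At positive integers $s_1,\dots,s_k$ with sum $n$, the left side of (7) is the probability that $n$ draws from $G$ form a given partition with these block sizes. Given the partition, the distinct values are i.i.d. from $G_0$. The two joint distributions are therefore equal. ∎
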